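# A Tight Trade-off between Weight and Longest Edge for Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how much weight a triangulation may have to pay when long edges are forbidden. The question arises from an open problem of Kyoda, Imai, Takeuchi and Tajima. Take $n$ points in the plane, no three collinear, and let $\lambda$ be the smallest possible length of the longest edge of a triangulation. For every $\varepsilon>0$, some triangulation has all edges of length at most $(1+\varepsilon)\lambda$ and weight at most $1+1/\varepsilon$ times the minimum. For $0\le\varepsilon\le1/4$, an example shows that the worst-case ratio is $\Theta(\min\{n,1/\varepsilon\})$. For points in convex position and the same range of $\varepsilon$, the ratio is $\Theta(\min\{n,1/(\sqrt\varepsilon\log(1/\varepsilon))\})$. The upper bounds rest on an extension theorem: any plane graph on the points with edges of length at most $\delta$ can be completed to a triangulation with edges of length at most $\lambda+\delta$.

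## 1 Introduction

A finite point set $S$ in the plane is triangulated by drawing non-crossing segments between its points until no more can be added. Many criteria for choosing among the triangulations have been studied [2], and two of them concern edge lengths directly. A minimum weight triangulation (MWT) minimizes the total length and is NP-hard to compute [11]. A minmax length triangulation minimizes the longest edge and can be computed in quadratic time [5]. We denote the length of its longest edge by $\lambda$.

Kyoda, Imai, Takeuchi and Tajima [8, Section 6] brought the two criteria together. To make their integer program easier, they proposed to lower a parameter $U$ towards $\lambda$, which suppresses all edges longer than $U$. A triangulation found in this way is the lightest one within the length bound. They suggested that this may be a good approximation, and asked when it has minimum weight and how close it comes otherwise.

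Earlier results bear on this question from two sides. Raghvendra and Wessels [13] construct one triangulation within a factor 21 of the optimum for both criteria, and Azizeddin, Mahmoudkhan and Mohammadkhani [1] recently reduced the factor to 8.62. These results do not apply when $U$ is close to $\lambda$. On the negative side, the Delaunay triangulation [7] and the best triangulation containing a minimum spanning tree [9] can be $\Omega(n)$ times heavier than the MWT. The second result covers the output of the algorithm of [5]. However, these bounds concern particular triangulations, not all those satisfying a length bound. For $U$ close to $\lambda$, we know of no earlier upper bound on the ratio better than the trivial $O(n)$.

In this paper we find the trade-off for $U=(1+\varepsilon)\lambda$, assuming that no three points are collinear. For $\varepsilon>0$ the ratio is at most $1+1/\varepsilon$, whatever the number of points (Section 3). For $0<\varepsilon\le1/4$, the worst case over all $n$ is at least $(1-\varepsilon)/(4\varepsilon)$ (Section 4). This resembles the trade-off between minimum spanning trees and shortest-path trees [6]. For points in convex position, the order drops to $1/(\sqrt\varepsilon\log(1/\varepsilon))$, again with matching bounds. Even there, every minmax length triangulation may be $\Omega(n)$ times heavier than the MWT (Section 5).

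## 2 Problem formulation

Throughout, $S$ has at least three points and no three are collinear. All triangulations of $S$ have the same number $M$ of edges. For a triangulation $T$, let $w(T)$ be its total length and $\ell(T)$ the length of its longest edge, where the edges of the convex hull $\mathrm{CH}(S)$ are included. Put
$$W=\min_T w(T),\qquad \lambda=\min_T\ell(T),\qquad W_U=\min\{w(T)\mid \ell(T)\le U\}\quad(U\ge\lambda).$$

The program of [8] maximizes $\sum_e(U-|e|)$ over non-crossing edge sets. If an exact optimum happens to be a triangulation, it is already an MWT, because every triangulation $T$ is feasible with value $MU-w(T)$. Hence, when $W_U>W$, no optimum is a triangulation. A triangulation within the length bound must then be requested explicitly, and the best one has weight $W_U$.

We therefore define
$$\rho(n,\varepsilon)=\sup_{|S|\le n}\frac{W_{(1+\varepsilon)\lambda}}{W},$$
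and let $\rho_c(n,\varepsilon)$ be the same supremum over sets in convex position. A triangulation has fewer than $3n$ edges, and $W$ is at least twice the diameter of $S$. Thus
$$1\le\rho_c(n,\varepsilon)\le\rho(n,\varepsilon)\le 3n/2. \tag{1}$$
All implied constants below are absolute. For $\varepsilon=0$, expressions of the form $\min\{n,\cdot\}$ are read as $n$.

## 3 Upper bound for general point sets

Our plan is to keep the short edges of an MWT and replace the others. We must show that the short edges cannot force any edge much longer than $\lambda$.

### 3.1 Completing a graph of short edges

**Theorem 1.** *Let $T$ be a triangulation of $S$, and let $G$ be a plane straight line graph on $S$ whose edges have length at most $\delta$. Then $S$ has a triangulation $T'\supseteq G$ with $\ell(T')\le\ell(T)+\delta$. It can be found with polynomially many arithmetic operations.*

The proof slides each crossing of $T$ with $G$ to an endpoint of the edge of $G$. The idea comes from the transposal of Levcopoulos and Krznaric [10] and Yousefi and Young [15], which works in the faces of a convex partition. The faces of our $G$ need not be convex or simply connected. The difficulty is to keep the displacements from accumulating as edges bend around obstacles.

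*Proof.* For a triangle $t$ of $T$, let $t^+$ be the set of points within distance $\delta/2$ of $t$. It is convex and has diameter at most $\ell(T)+\delta$.

A crossing $s$ of an edge of $T$ with an edge of $G$ is called a *Steiner point*. Its *target* $z(s)$ is the nearer endpoint of that edge of $G$, with a tie broken arbitrarily. For $p\in S$, put $z(p)=p$. Every Steiner point between $s$ and $z(s)$ has the same target as $s$.

Consider a triangulation of $\mathrm{CH}(S)$ whose vertices are $S$ and some of the Steiner points. Call it *admissible* if

(a) each edge of $G$ is a union of its edges, and

(b) each of its triangles has a *label*, a triangle $t$ of $T$ such that $t^+$ contains the three vertices and their targets.

Triangulating the overlay of $T$ and $G$ without further vertices gives an admissible triangulation: label each triangle by the triangle of $T$ containing it. An admissible triangulation without Steiner points proves the theorem. So it suffices to remove one Steiner point while preserving admissibility.

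Choose a Steiner vertex $s$ with no vertex between $s$ and $z=z(s)$. Let $g$ be the edge of $G$ through $s$. On one side of $g$, list the neighbors of $s$ in angular order as $p_0=z,p_1,\dots,p_k$, where $p_k$ lies on $g$. For $0\le i<k$, let $H_i$ be the open half-plane that contains $s$ and is bounded by the line $p_ip_{i+1}$. Call $i\ge1$ *blocking* if $z\notin H_i$. The index $k-1$ is not blocking, since its line meets the line of $g$ only at $p_k$.

**Flipping.** Suppose some index is blocking. Move a point $y$ from $s$ towards $z$ until it first leaves one of $H_1,\dots,H_{k-1}$. Let $i$ be the largest index with $y\notin H_i$. Then $1\le i\le k-2$, and $y$ lies on the line $p_ip_{i+1}$, in $H_{i+1}$, and in the closure of $H_{i-1}$.

By the angular order around $s$, the point $p_i$ lies strictly between $y$ and $p_{i+1}$. Therefore
$$p_i\in H_{i+1}\qquad\text{and}\qquad p_{i+1}\notin H_{i-1}. \tag{2}$$
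The quadrilateral $sp_ip_{i+1}p_{i+2}$ is strictly convex: its angle at $p_{i+1}$ is less than $\pi$ by (2), and so is its angle at $s$ because $i\ge1$. Replace the diagonal $sp_{i+1}$, which is not part of $G$, by $p_ip_{i+2}$. Give both new triangles the label $t$ of $sp_{i+1}p_{i+2}$.

Condition (b) needs checking only for $p_i$. The convex set $t^+$ contains $s$, $z$ and $p_{i+1}$. Hence it contains the segment $yp_{i+1}$, and in particular $p_i$.

It remains to check $z(p_i)$ when $p_i$ is a Steiner point, lying on an edge $g'\ne g$ of $G$. By (2), the old triangles $sp_{i-1}p_i$ and $sp_ip_{i+1}$ together have an angle of at least $\pi$ at $p_i$. By (a), $g'$ cannot enter this angle, since the only edge inside it is $p_is$ and $s\notin g'$. So the angle equals $\pi$, and $p_ip_{i+1}$ is part of $g'$. If $z(p_i)$ lies in the direction of $p_{i+1}$, then $z(p_i)=z(p_{i+1})$. Otherwise $z(p_i)$ lies on the segment $p_iy$, because the point $y\in g$ cannot be interior to $g'$. In both cases $z(p_i)\in t^+$.

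**Collapsing.** Each flip lowers the degree of $s$, so eventually no index is blocking on either side of $g$. On each side we now have $z\in H_i$ for $1\le i<k$. Thus the triangles $zp_ip_{i+1}$ $(1\le i<k)$ triangulate the polygon $p_0p_1\cdots p_k$. Substitute them for the triangles at $s$, and give $zp_ip_{i+1}$ the label of $sp_ip_{i+1}$.

Condition (b) holds because $z$ is the target of both $s$ and itself. Condition (a) holds because $zp_k$ replaces $zs$ and $sp_k$. This removes $s$.

With $n=|S|$, there are $O(n^2)$ Steiner points, and each needs $O(n^2)$ flips. ∎

### 3.2 The weight under a length bound

**Corollary 2.** *For every $U>\lambda$,*
$$W_U\le\frac{U}{U-\lambda}\,W.$$
*Equivalently, $\rho(n,\varepsilon)\le1+1/\varepsilon$ for every $\varepsilon>0$.*

*Proof.* Let $T_0$ be an MWT, and let $G$ consist of its edges of length at most $U-\lambda$. Apply Theorem 1 to $G$ and a minmax length triangulation. This gives $T'\supseteq G$ with $\ell(T')\le U$. The sets $T'\setminus G$ and $T_0\setminus G$ have equally many edges. Those in the first have length at most $U$, and those in the second have length more than $U-\lambda$. ∎

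The same proof applies to any triangulation $T_0$. Starting from the 4.575-approximation of [1], we obtain in polynomial time a triangulation with longest edge at most $(1+\varepsilon)\lambda$ and weight at most $4.575(1+1/\varepsilon)W$.

For large $U$ there is no loss at all. We record this easy consequence of the known *diamond property* [3, 4]: for each edge $e$ of an MWT, one of the two isosceles triangles with base $e$ and base angles $\pi/4.6$ has no point of $S$ in its interior.

**Proposition 3.** *If $U\ge3.3\lambda$, then $W_U=W$.*

*Proof.* Hull edges have length at most $\lambda$. Let $e$ be any other edge of an MWT. Let $o$ and $r=\frac12|e|\tan(\pi/9.2)$ be the incenter and inradius of its empty isosceles triangle.

If $o\in\mathrm{CH}(S)$, then $o$ lies in a triangle of a minmax length triangulation. Some side of that triangle subtends an angle of at least $2\pi/3$ at $o$, and its ends are at distance at least $r$ from $o$. So $\lambda\ge\sqrt3\,r$.

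Otherwise, a hull edge passes between $o$ and the midpoint of $e$. It neither crosses $e$ nor ends inside the empty triangle. Hence it reaches a leg of that triangle in both directions, and $\lambda\ge2r$. In either case $|e|<3.3\lambda$. ∎

## 4 Lower bound for general point sets

As in the examples of [7, 9], we make many points pay for long edges by denying them a nearby neighbor. Here the obstructing edge is forced by the length bound alone.

**Theorem 4.** *For $n\ge6$ and $0\le\varepsilon\le1/4$,*
$$\rho(n,\varepsilon)\ge\frac{(1-\varepsilon)(n-5)}{4\varepsilon n+14}.$$
*Consequently, $\rho(n,\varepsilon)=\Theta(\min\{n,1/\varepsilon\})$ in this range.*

*Proof.* Put $m=n-5$ and fix $a$ with $2\varepsilon<a<1$. For small $\eta>0$, let $S$ consist of
$$o=(0,0),\qquad b=\left(-\tfrac12,\tfrac{\sqrt3}2\right),\qquad b'=\left(\tfrac12,\tfrac{\sqrt3}2\right),\qquad v=(a,2\eta),$$
$$u_i=(-a+i\eta^2,\ \eta-i^2\eta^4)\qquad(0\le i\le m).$$
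Limits refer to $\eta\to0$ with $m$ and $a$ fixed. For small $\eta$, no three points are collinear and the hull is the pentagon $u_0\,o\,v\,b'\,b$. Thus $M=3m+7$.

The points $u_i$ lie on a concave parabola. Its tangent $L_i$ at $u_i$ has height $(1+o(1))\eta$ over $|x|\le1$. So the points of $S$ strictly above $L_i$ are exactly $v$, $b$ and $b'$. Moreover,
$$|u_ib|,\ |vb'|\to\sqrt{1-a+a^2}<1,\qquad |u_ib'|,\ |vb|\to\sqrt{1+a+a^2}>1+\frac a2>1+\varepsilon. \tag{3}$$

**Minmax length.** The hull edge $bb'$ has length 1. The hull edges, the edges $ob$ and $ob'$, and the edges $u_{i-1}u_i$, $u_io$, $u_ib$ $(1\le i\le m)$ form a triangulation with no longer edge. Hence $\lambda=1$.

**A light triangulation.** The edges $u_iv$ $(0\le i\le m)$, $u_{i-1}u_i$ $(1\le i\le m)$ and $u_0u_i$ $(2\le i\le m)$ do not cross, because $u_iv$ lies above $L_i$. There are $3m$ of them. Seven more edges, each shorter than 2, complete a triangulation. Therefore
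$$W\le2a(m+1)+14+o(1).$$

**Triangulations within the bound.** Suppose $\ell(T)\le1+\varepsilon$. By (3), the triangle of $T$ on $bb'$ has apex $o$. Thus $T$ contains $ob$, which crosses every segment $u_iv$.

Each $u_i$ with $i\ge1$ is interior to the hull, so it has a neighbor strictly above $L_i$. This neighbor is not $v$, and by (3) it is not $b'$. Hence $T$ contains all these $m$ edges $u_ib$. Since $\sqrt{1-a+a^2}\ge1-a/2$,
$$W_{1+\varepsilon}\ge m(1-a/2)-o(1).$$

Letting $\eta\to0$ and then $a\to2\varepsilon$ gives the inequality. The matching upper bounds are (1) and Corollary 2. ∎

The example also limits Theorem 1. Let $G$ be the single edge $u_0v$, whose length $\delta$ tends to $2a$. A triangulation containing it cannot contain $ob$. By (3), its triangle on $bb'$ then has a side longer than $\lambda+\delta/4$. So the additive term in Theorem 1 is optimal within a factor 4.

## 5 Convex polygon case

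**Theorem 5.** *For $n\ge3$ and $0\le\varepsilon\le1/4$,*
$$\rho_c(n,\varepsilon)=\Theta\left(\min\left\{n,\ \frac1{\sqrt\varepsilon\,\log(1/\varepsilon)}\right\}\right).$$

Both directions use the ring heuristic [12], which repeatedly cuts off every second vertex of a convex polygon. Each round adds length at most the perimeter. So a convex polygon with $k$ vertices and perimeter $p$ has a triangulation of weight at most
$$p\,(1+\log_2k). \tag{4}$$

### 5.1 Lower bound

For an integer $k\ge2$, put $h=2^{-k}$, $m=\lfloor2^k/k\rfloor$ and $\alpha=mh\le1/k$. Define
$$d(x)=\max\{|x|-\alpha,0\},\qquad f(x)=\frac12-\frac{d(x)^2}4-\eta x^2,$$
where $\eta>0$ is sufficiently small in terms of $k$. Let $S$ consist of the points $(x,\pm f(x))$ for
$$x\in\{jh: |j|\le m\}\cup\{\pm(\alpha+2^jh):0\le j\le k\}.$$
These $n_k=4m+4k+6$ points are in strictly convex position.

A *cross edge* joins an upper point $(x,f(x))$ to a lower point $(x',-f(x'))$. As $\eta$ decreases to 0, its squared length tends from below to
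$$(x-x')^2+(1-\sigma)^2,\qquad\text{where }\ \sigma=\frac{d(x)^2+d(x')^2}4\le\frac12. \tag{5}$$

**Minmax length.** Draw all vertical edges and one diagonal of each resulting trapezoid. For consecutive abscissas, either $|x-x'|=h$, or one of $d(x),d(x')$ is twice the other and $\sigma=\frac54(x-x')^2$. Since $(1-\sigma)^2\le1-\sigma$, the value (5) is at most $1+h^2$ in both cases. All other edges of this triangulation have length at most 1. Hence $\lambda^2\le1+h^2$.

**A light triangulation.** Apply (4) separately to the upper and the lower points with $|x|\le\alpha$. This costs $O(\alpha\log m)=O(1)$. Triangulate each of the four outer chains by a fan from its vertex with $|x|=\alpha$. The lengths in each fan are bounded by a geometric series with sum $O(1)$. What remains is an octagon of bounded diameter. Thus $W=O(1)$.

**Triangulations within the bound.** Let $\varepsilon\le h^2$ and $\ell(T)\le(1+\varepsilon)\lambda$. Then $\ell(T)^2\le(1+h^2)^3\le1+7h^2$.

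Consider a cross edge of $T$ whose projection on the $x$-axis meets $[-\alpha,\alpha]$. It satisfies $d(x)+d(x')\le|x-x'|$, so (5) is at least $1+\frac12(x-x')^2$. For small $\eta$, the edge therefore has length at least $2/3$, and $|x-x'|<4h$.

Each point $(x,0)$ with $|x|\le\alpha$ lies in a triangle of $T$ having both upper and lower vertices. Two sides of this triangle are cross edges, and their projections cover that of the triangle. So the projections of the cross edges cover $[-\alpha,\alpha]$, which takes at least $2\alpha/(4h)=m/2$ of them. Thus $w(T)\ge m/3$, and the ratio is $\Omega(m)$.

Given $n$ and $\varepsilon$, take the largest $k\ge2$ with $n_k\le n$ and $\varepsilon\le4^{-k}$. Since $k+1$ fails one of these conditions, either $m=\Omega(n)$ or $m=\Omega(1/(\sqrt\varepsilon\log(1/\varepsilon)))$. If no such $k$ exists, the minimum in Theorem 5 is bounded and (1) suffices. This proves the lower bound.

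### 5.2 Upper bound

By (1) and Corollary 2, we may assume that $\varepsilon$ is positive and smaller than a suitable constant. Scale so that $\lambda=1$, and put $\delta=\sqrt\varepsilon$.

**Reduction to one face.** Let $T_0$ be an MWT, and let $G$ consist of its edges of length at most $\varepsilon/2$. Theorem 1 gives $T_1\supseteq G$ with $\ell(T_1)\le1+\varepsilon/2$. The graph $G$ cuts $\mathrm{CH}(S)$ into convex polygons, each triangulated by both $T_0$ and $T_1$.

For such a polygon $P$, let $W_P$ be the weight of $T_0$ in $P$, boundary included. Then $\sum_PW_P\le2W$. So it suffices to triangulate each $P$ with edges of length at most $1+\varepsilon$ and weight
$$O\left(\frac{W_P}{\delta\log(1/\delta)}\right). \tag{6}$$

If $P$ has diameter at most 1, we keep $T_0$. Otherwise, let $L$ be its perimeter and $k$ its number of vertices. The $k-3$ diagonals of $T_0$ in $P$ are longer than $\varepsilon/2$. Hence
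$$2\le L\le W_P\qquad\text{and}\qquad\varepsilon k=O(W_P). \tag{7}$$

**Lemma 6.** *Partition the vertices of this polygon $P$ into $N$ blocks of consecutive vertices, each of diameter at most 1. Suppose that, for all $a,a'$ in one block and $b,b'$ in another,*
$$|ab|,\ |a'b'|\le1+\varepsilon/2\quad\Longrightarrow\quad\min\{|ab'|,|a'b|\}\le1+\varepsilon. \tag{8}$$
*Then $P$ has a triangulation with edges of length at most $1+\varepsilon$ and weight $O(N+W_P\log(1/\varepsilon))$.*

*Proof.* Start from $T_1$. The pairs of blocks joined by an edge form an outerplanar graph, so there are fewer than $2N$ such pairs.

The edges joining two given blocks are linearly ordered. If there are at least two, let $ab$ be the first and $a'b'$ the last. The part of $P$ between them has vertices only in these two blocks. Retriangulate it using $aa'$ and $bb'$, omitting either if it is a single point. If both are segments, also use the shorter of $ab'$ and $a'b$.

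At most three edges now join the two blocks, and they have length at most $1+\varepsilon$ by (8). The edges joining other pairs are unaffected. After all pairs are treated, the edges between blocks have total length $O(N)$.

An edge within a block spans a subpath of that block. The maximal such subpaths are edge-disjoint. With their spanning edges they bound convex polygons, possibly single sides, which contain all edges within blocks. Let the $j$th polygon have $k_j$ vertices and perimeter $p_j$. Then $\sum p_j\le2L$ and $\sum k_j\le2k$. Also $p_j\le\pi$, since the diameter is at most 1.

Retriangulate these polygons by (4). Their edges have length at most 1. As $\log_2k_j\le\log_2(1/\varepsilon)+\varepsilon k_j$, their total weight is $O(L\log(1/\varepsilon)+\varepsilon k)$. Now apply (7). ∎

The term $W_P\log(1/\varepsilon)$ is within (6). It remains to find blocks satisfying (8) whose number $N$ is also within (6). We cut the boundary of $P$ into half-open pieces and take their nonempty vertex sets as blocks. The choice of pieces depends on the width $\omega$ of $P$.

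**Thin polygons.** Suppose $\omega\le\delta^{2/3}$, and place $P$ in a horizontal strip of height $\omega$. Use pieces on which $x$ varies by at most $1/3$ and $y$ by at most $\frac12\delta^{4/3}$. The total variations of $x$ and $y$ are at most $L$ and $2\omega$. So we can take $N=O(L+\delta^{-2/3})$, which is within (6).

If the $x$-ranges of two pieces overlap, all distances between them are at most $2/3+\omega\le1$. Otherwise, by symmetry, assume that the piece of $a,a'$ lies left of the piece of $b,b'$, and that $a'$ is not left of $a$. The horizontal extent of $a'b$ is then at most that of $ab$. Their squared vertical extents differ by at most $\omega\delta^{4/3}\le\varepsilon$. Thus
$$|a'b|^2\le(1+\varepsilon/2)^2+\varepsilon\le(1+\varepsilon)^2,$$
and (8) holds.

**Thick polygons.** Suppose $\omega>\delta^{2/3}$. Use pieces of length $\delta$, one of which may be shorter. Condition (8) follows from
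$$|ab'|^2+|a'b|^2-|ab|^2-|a'b'|^2=2\langle a-a',\,b-b'\rangle\le2\varepsilon .$$
To bound $N$, we show that many occupied pieces force $T_0$ to have many edges at each of a range of scales.

By Blaschke's theorem [14], a planar convex body of width $\omega$ contains a disk of radius $R=\omega/3$. Let $o$ be the center of such a disk in $P$. Fix $r\in[\delta,\delta^{5/6}]$, so that $r<R$. Let $\nu(r)$ be the number of edges of $T_0$ in $P$ longer than $r$.

A diagonal of $T_0$ of length at most $r$ misses $o$. Call the part of $P$ on its side away from $o$ its *cap*. Any two caps are nested or have disjoint interiors. Removing the maximal caps leaves a convex polygon, say with $q$ vertices, whose diagonals in $T_0$ are all longer than $r$. Hence $q\le\nu(r)+3$. Every vertex of $P$ is one of these $q$ vertices or lies on the boundary path of one of at most $q$ maximal caps.

If such a path turns by at most $\pi/2$ in total, its length is at most $\sqrt2\,r$, and it meets $O(r/\delta)$ pieces. Since the whole boundary turns by $2\pi$, at most three maximal caps are exceptions.

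To bound an exceptional cap, let $p$ be a point in it, and let $po$ meet its diagonal at $p'$. By convexity, $P$ contains the disk of radius $R|pp'|/|po|$ centered at $p'$. The diagonal passes through the center of this disk, so
$$|pp'|\le\frac{r\,|po|}{2R}\le\frac{rL}{4R}.$$
The cap therefore has diameter, and hence perimeter, $O(rL/R)=O(L\delta^{1/6})$. It meets $O(L\delta^{-5/6})$ pieces.

Altogether, for an absolute constant $C$,
$$N\le C\,\frac{r\,\nu(r)}\delta+CL\delta^{-5/6}.$$
Divide by $r$ and integrate over $[\delta,\delta^{5/6}]$. Since $\int_0^\infty\nu(r)\,dr=W_P$, we obtain
$$N\le\frac{6C\,W_P}{\delta\ln(1/\delta)}+CL\delta^{-5/6}.$$
This is within (6) because $L\le W_P$. The proof of Theorem 5 is complete. ∎

## 6 Conclusion

For $0\le\varepsilon\le1/4$, restricting the edges to length $(1+\varepsilon)\lambda$ costs a worst-case factor of $\Theta(\min\{n,1/\varepsilon\})$ in general, and $\Theta(\min\{n,1/(\sqrt\varepsilon\log(1/\varepsilon))\})$ in convex position. The length restriction proposed in [8] thus preserves a constant-factor approximation whenever a fixed relative margin is left above $\lambda$. Without a margin it does not, even for convex polygons.

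Two constants remain undetermined. As $\varepsilon\to0$, the quantity $\varepsilon\sup_n\rho(n,\varepsilon)$ lies between $1/4-o(1)$ and $1+o(1)$. The least $c$ such that $U\ge c\lambda$ always implies $W_U=W$ lies between $1.2$ and $3.3$, by Theorem 4 and Proposition 3.
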